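\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{Local SGD on Overparameterized ReLU Networks:\\ A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Deng, Kamani and Mahdavi that Local GD and Local SGD converge linearly on deep ReLU networks of polynomial width. Their argument imports three lemmas on deep networks and adds six more. Ours imports no result on neural networks beyond two Gaussian integrals. We show that the network is almost affine near its initialization, and then derive both convergence results from one descent inequality. Width $\tilde O(dN^7L^8/\phi^4)$ suffices for $N$ samples with separation $\phi$, depth $L$ and dimension $d$, and the number of communication rounds does not depend on the depth. Read literally, the original statements are false in some parameter ranges. We give counterexamples and prove the corrected statements.
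\end{abstract}

\section{Introduction}
In Local SGD, or FedAvg \cite{mcmahan}, each client takes $\tau$ gradient steps on its own data before a server averages the models. Most analyses of this method need a Lipschitz gradient, which ReLU networks do not have. Deng, Kamani and Mahdavi \cite{dkm} gave a linear convergence theorem for wide deep ReLU networks, with no assumption on how the data are divided among the clients.

Much of their proof lies in other papers. It uses the semi-smoothness theorem and the perturbation bounds of Allen-Zhu, Li and Song \cite{als}, and the gradient bounds of Zou and Gu \cite{zg}. To these it adds a semi gradient Lipschitz inequality, a bound on stochastic gradients and, for each algorithm, a bound on local losses, a bound on local deviations and an induction. We ask \emph{how short the argument can be when everything is proved}.

\medskip\noindent\textbf{Contributions.} We prove both convergence theorems from standard concentration inequalities. The network enters through one statement, Lemma~\ref{lem:main}, which says that near initialization all its difference quotients are close to one surjective linear map. The optimization argument consists of two short lemmas shared by the two algorithms. It uses neither semi-smoothness nor descent of the local losses, and one potential controls both the loss and the distance travelled. The required width drops from $n^{16}L^{12}$ (GD) and $n^{18}L^{12}$ (SGD) to $n^7L^8$ for a fixed number of clients with $n$ samples each, up to logarithms. Section~\ref{sec:main} lists the corrections that the statements of \cite{dkm} need.

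\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or linear map. A tuple $W=(W_1,\dots,W_L)$ is treated as a vector, so $\|W\|^2=\sum_l\|W_l\|_{\mathrm F}^2$, and $\cB(W,\omega)$ is the closed ball of radius $\omega$. The entrywise product is $\circ$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change at each occurrence.

\section{Related Work}
\noindent\textbf{Local SGD.} The method was proposed by McMahan et al.\ \cite{mcmahan} and analyzed for smooth objectives in \cite{stich,khaled}, among many others. On a quadratic objective, local steps amount to one step on a reweighted objective; see Charles and Kone\v{c}n\'y \cite{ck}. We use this observation for the largest step sizes in Theorem~\ref{thm:gd}.

\medskip\noindent\textbf{Convergence Theory of Neural Networks.} Convergence on one machine with width polynomial in depth was proved in \cite{als} and sharpened in \cite{zg}. Nguyen \cite{nguyen} gave a short proof that relies on training the output layer, which is frozen here. Several of our ingredients are known. Lemmas~\ref{lem:sub} and~\ref{lem:stab} condense the method of \cite{als}: bounds on sparse vectors, a partition into blocks, and an expansion in the units that change sign. The sign symmetry in Lemma~\ref{lem:sub} is used by Hanin and Nica \cite{hn}, and the Gaussian conditioning in Lemma~\ref{lem:eig} by Arora et al.\ \cite{arora}. Eigenvalue bounds through entrywise powers appear in \cite{nm}. The one-layer bound of order $\phi/\sqrt{\log N}$ is due to Song (2026), as reported in \cite[Remark 4.7]{brs}; Lemma~\ref{lem:eig} is a deep version of it. The potential ``residual plus distance'' is due to Oymak and Soltanolkotabi \cite{os}, and \cite{zg} has a related telescoping argument.

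\medskip\noindent\textbf{Local (S)GD on Neural Networks.} Huang et al.\ \cite{huang} treat Local GD on two-layer networks. Song et al.\ \cite{song} treat a different architecture, with one wide layer followed by narrower ones. Liu et al.\ \cite{liu} treat partial participation for deep linear and two-layer ReLU networks. For the present setting, \cite{dkm} is the only earlier proof that we know.

\section{Problem Setup}
There are $K$ clients with $n$ samples each, and $N=Kn\ge2$. The samples are $(x_j,y_j)$ for $j\in[N]$, with $x_j\in\mathbb R^d$, and $S_i$ is the index set of client $i$. The residuals and losses are
\[
r_j(W)=f(W,x_j)-y_j,\qquad \ell_j=\tfrac12\|r_j\|^2,\qquad \cL=\frac1N\sum_{j=1}^N\ell_j .
\]

\noindent\textbf{Deep ReLU network.} As in \cite{dkm}, $f(W,x)=V\sigma(W_L\sigma(\cdots\sigma(W_1x)))$, with $\sigma(z)=\max\{z,0\}$ and $m$ units in each hidden layer. The matrix $V$ has at most $d$ rows and is not trained. All initial entries are independent, $\mathcal N(0,2/m)$ in $W(0)$ and $\mathcal N(0,1/d)$ in $V$. Gradients are computed by backpropagation with $\sigma'(0)=1$.

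\medskip\noindent\textbf{Algorithm description.} In each round, every client starts from the shared model and takes $\tau$ steps of size $\eta$. The average of the $K$ results is the next shared model. In Local GD, client $i$ uses the gradient $\frac1n\sum_{j\in S_i}\nabla\ell_j$. In Local SGD it uses $\nabla\ell_j$ for a fresh uniform $j\in S_i$.\footnote{This is the unbiased gradient specified in the text of \cite{dkm}. The additional factor $n$ in their pseudocode only rescales $\eta$.} After $R$ rounds, or $T=R\tau$ steps, the shared model is $W(T)$.

\section{Main Results}\label{sec:main}
\begin{assumption}\label{as}
For all $i\ne j$ we have $\|x_j\|=1$, $\|y_j\|=O(1)$ and $\|x_i-x_j\|\ge\phi$. If $L=1$, we also have $\|x_i+x_j\|\ge\phi$.
\end{assumption}

Bounded labels are implicit in \cite{dkm}, which takes its bound on the initial loss from \cite{als}. Some condition on antipodal points is necessary when $L=1$. In that case $f(W,x)-f(W,-x)$ is linear in $x$, so three antipodal pairs in a plane cannot be fitted to general labels.

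Fix a confidence parameter $q\ge1$. Both theorems use the width condition
\begin{equation}\label{eq:width}
m\ge C(d+q)N^3\kappa^4L^8\log^4(2\kappa L),\qquad\text{where}\quad \kappa=\frac{N\sqrt{\log(2N)}}{\phi}.
\end{equation}

\begin{theorem}[Local GD]\label{thm:gd}
Suppose that Assumption~\ref{as} and \eqref{eq:width} hold and that $\eta\le cd/(mL\tau)$. With probability at least $1-e^{-q}$, for all $R\ge0$,
\begin{equation}\label{eq:rate}
\cL(W(T))\le 2\exp\Big(-c\,\frac{\eta\tau mL}{d\kappa}\,R\Big)\cL(W(0)).
\end{equation}
If $\eta\le cd/(mL\tau\sqrt{N\kappa})$, the factor $2$ can be omitted.
\end{theorem}

\begin{theorem}[Local SGD]\label{thm:sgd}
Suppose that Assumption~\ref{as} and \eqref{eq:width} hold and that
\[
\eta\le\frac{cd}{mL}\min\Big\{\frac1{\tau\sqrt{N\kappa}},\ \frac1{n\kappa q}\Big\}.
\]
With probability at least $1-e^{-q}$, the bound \eqref{eq:rate} holds for all $R\ge0$.
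\end{theorem}

The proofs are in Appendices~\ref{app:gd} and~\ref{app:sgd}. To state the results in the form of \cite{dkm}, put $\bar n=\max\{n,\sqrt N\log^{1/4}(2N)\}$. Then $\bar n\le N$, and $\bar n=n$ whenever $K\sqrt{\log(2N)}\le n$.

\begin{corollary}[Theorems 1 and 2 of \cite{dkm}, corrected]\label{cor}
Under Assumption~\ref{as}, let $m\ge d\bar n^{16}L^{12}\log^3m/\phi^5$ and $m\ge C$. Each of the following holds for all $R$ with probability at least $1-e^{-\log^2m}$.
\begin{enumerate}
\item[(a)] Local GD with $\eta=\frac{cd\sqrt\phi}{m\tau L\bar n^2}=O\big(\frac{dn^2}{m\phi\tau}\big)$ satisfies $\cL(W(T))\le e^{-c\phi^{3/2}\bar n^{-4}R}\cL(W(0))$.
\item[(b)] Local SGD with $\eta=\frac{cd\phi}{m\tau L\bar n^3\log^2m}=O\big(\frac{d\phi}{m\tau n^3\log^2m}\big)$ satisfies $\cL(W(T))\le2e^{-cR/R_0}\cL(W(0))$, where $R_0=\bar n^5\log^2m/\phi^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
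Take $q=\log^2m$. We have $\phi\le2$, $N\le\bar n^2$, $\kappa\le\bar n^2/\phi$ and $\log^4(2\kappa L)\le C\kappa L$. So the right side of \eqref{eq:width} is at most $Cd\bar n^{16}L^9\phi^{-5}\log^2m\le m$. The same inequalities show that the step sizes are admissible and give the stated exponents.
\end{proof}

\noindent\textbf{Comparison to the original statements.} Beyond Assumption~\ref{as}, Corollary~\ref{cor} is weaker than the printed theorems in three respects. In each, Appendix~\ref{app:ex} shows that the printed version is false.
\begin{enumerate}
\item The printed rates do not depend on $K$, which fails when $K$ is large compared with $n$. The gradient bound that \cite{dkm} takes from \cite{zg} is in terms of the total sample size. Our $\bar n$ is never larger than that total.
\item The constant in the Local GD rate $e^{-\Omega(R)}$ is not absolute. It can be as small as $O(\phi)$. The largest step in Theorem~\ref{thm:gd} gives the constant $c/\kappa$, which has this order in $\phi$.
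\item The printed width for Local SGD contains $\phi^{-3}$, while its proof uses $\phi^{-5}$ to bound the local iterates. The exponent $3$ is insufficient. Condition \eqref{eq:width} has exponent $4$, up to logarithms.
\end{enumerate}
The recursion derived for Local GD in \cite{dkm} has contraction factor $1-\Omega(\eta\tau m\phi/(dn^2))$ and assumes $\eta\tau=O(d/(mL^2))$. With $\bar n$ for $n$, Theorem~\ref{thm:gd} covers this range of steps and gains a factor $L$ in the exponent.

\section{Overview of Proof Techniques}
\subsection{Main Technique}
\noindent\textbf{Difference quotients.} ReLU satisfies $\sigma(z)-\sigma(z')=D\,(z-z')$ with $D\in[0,1]$. So the difference of two network outputs is exactly a linear map applied to the difference of the weights. One estimate on this map controls both function values and gradients.

\medskip\noindent\textbf{Frozen gradients.} If all sample gradients are frozen at one point, Local SGD is just minibatch SGD. Over a short window of rounds the real algorithm is close to this frozen one, so the whole window acts as one inexact gradient step.

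\medskip\noindent\textbf{One potential.} Such a step lowers the residual by an amount proportional to its length. The iterates therefore cannot leave the region where the first estimate holds.

\subsection{Sketch of the Proof}
Let $r=N^{-1/2}(r_1,\dots,r_N)$, so that $\|r\|^2=2\cL$. For suitable absolute constants $C_0$ and $c_0$, set
\[
\theta=\frac1{50},\qquad \beta^2=\frac{C_0mL}d,\qquad \nu^2=\frac{c_0}\kappa,\qquad \epsilon=\frac{\theta\nu}{\sqrt N}.
\]

\begin{lemma}[The network is almost affine]\label{lem:main}
Under Assumption~\ref{as} and \eqref{eq:width}, with probability at least $1-e^{-q}/2$, there are a ball $\cB=\cB(W(0),\omega)$ with $\omega\ge2\|r(W(0))\|/(\nu\beta)$ and linear maps $J_j(U,U')$ such that, for all $j$ and all $U,U'\in\cB$:
\begin{enumerate}
\item[(i)] $r_j(U)-r_j(U')=J_j(U,U')(U-U')$ and $\nabla\ell_j(U)=J_j(U,U)^\top r_j(U)$;
\item[(ii)] $\|J_j(U,U')\|\le\beta$ and $\|J_j(U,U')-J_j\|\le\epsilon\beta$, where $J_j=J_j(W(0),W(0))$;
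\item[(iii)] the stacked map $J=N^{-1/2}(J_1;\dots;J_N)$ satisfies $\|J^\top a\|\ge2\nu\beta\|a\|$ for all $a$.
\end{enumerate}
\end{lemma}

After the weights are rescaled to make $\beta=1$, the next lemma applies to $r$ and $J$.

\begin{lemma}[Descent]\label{lem:desc}
Let $r$ be any $1$-Lipschitz map on $\cB$. Let $J$ be linear, with $\|r(u)-r(w)-J(u-w)\|\le\theta\nu\|u-w\|$ on $\cB$ and $\|J^\top a\|\ge\nu\|a\|$ for all $a$. Take $w,w+v\in\cB$, $0<\alpha\le\theta$ and $Y\ge0$, and put $\rho=\|r(w)\|$ and $g=J^\top r(w)$. If $\|v+\alpha g\|\le\alpha(\|g\|/10+\nu\rho Y)$, then
\[
\|r(w+v)\|+\frac\nu2\|v\|\le\rho\,e^{\alpha\nu^2(Y^2-1/4)}.
\]
\end{lemma}

\noindent\textbf{Step 1: A window is one step.} Lemma~\ref{lem:frozen} verifies the hypothesis on $v$ for a window of $b$ rounds, with $\alpha=\eta\tau b$. The number $Y$ measures the sampling noise.

\medskip\noindent\textbf{Step 2: The noise is small.} For Local GD, $Y=0$. For Local SGD, every running average of $Y^2$ is at most $1/8$ with high probability.

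\medskip\noindent\textbf{Step 3: Telescoping.} Iterating Lemma~\ref{lem:desc} gives the linear rate and keeps the iterates in $\cB$.

\section{Discussion and Future Works}
The convergence of Local (S)GD uses nothing about the network except Lemma~\ref{lem:main}. The argument therefore applies to any architecture that satisfies this lemma.

\medskip\noindent\textbf{Dependence on the number of clients.} The factor $N^3$ in \eqref{eq:width} comes from the crude bound $\|r_j\|\le\sqrt N\|r\|$. For fixed $n$ and growing $K$, we do not obtain a width linear in $K$, as printed in \cite{dkm}. Our counterexample rules out the printed rates in that regime, but leaves open slower convergence at that width.

\medskip\noindent\textbf{Larger stochastic steps.} It would be useful to extend Theorem~\ref{thm:sgd}, with its constant prefactor, to all the step sizes of Theorem~\ref{thm:gd}.

\appendix
\section{Proof of Theorem~\ref{thm:gd} (Local GD)}\label{app:gd}
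\subsection{Proof of Technical Lemmas: The Network}
Set
\[
k=10(d+q+\log(NL)),\qquad \gamma=\frac{c_1}{L\sqrt{N\kappa}},\qquad s=\Big\lfloor\frac{c_2\gamma^2m}{\log(1/\gamma)}\Big\rfloor,\qquad \omega=c_3\Big(\frac s{mL}\Big)^{3/2}.
\]
Here $s$ will bound the number of units that change sign in a layer. The small constants $c_1,c_2,c_3$ are fixed in this order, and the constant in \eqref{eq:width} is fixed last. The constants in the conclusions of Lemmas~\ref{lem:fwd}--\ref{lem:eig} do not depend on these choices.

We use four standard facts. The first three are in \cite{versh} and the last is in \cite{cs}.
\begin{enumerate}
\item[(F1)] (Bernstein.) Take $m\ge k$ independent variables, each bounded in absolute value by $2$ or by $2|gg'|$ for standard Gaussians $g,g'$. Their average is within $\delta:=C\sqrt{k/m}$ of its mean, except with probability $2e^{-2k}$.
\item[(F2)] The unit sphere of $\mathbb R^t$ has a $\frac14$-net of size at most $9^t$, and $\|M\|\le2\max|u^\top Mv|$ over a pair of such nets.
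\item[(F3)] An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+\sqrt{2k}$, except with probability $2e^{-k}$.
\item[(F4)] For jointly Gaussian standard $g,g'$ with correlation $x$,
\[
2\Prob(g,g'>0)=\chi(x):=1-\frac{\arccos x}\pi,\qquad 2\E\,\sigma(g)\sigma(g')=\psi(x):=x\chi(x)+\frac{\sqrt{1-x^2}}\pi .
\]
\end{enumerate}
Since $N\kappa L^2\le m/s\le CN\kappa L^2\log(2\kappa L)$, condition \eqref{eq:width} gives $m\ge Ck\kappa L^2(m/s)^3$. Hence, with $c$ as small and $C$ as large as we wish,
\begin{equation}\label{eq:par}
k\le s,\qquad \delta\le c\min\{s/m,\ \kappa^{-2}L^{-4}\},\qquad \omega\ge C\sqrt{k\kappa/(mL)}.
\end{equation}
The proofs below discard at most $20N^2L^2$ events, each of probability at most $10e^{-k}$. Their total probability is below $e^{-q}/2$, and Lemmas~\ref{lem:fwd}--\ref{lem:eig} are asserted outside their union.

In this subsection $W_l$ denotes the initial weights, and $W_{L+1}=\sqrt{2d/m}\,V$, which also has $\mathcal N(0,2/m)$ entries. Let $h_{j,0}=x_j$, $z_{j,l}=W_lh_{j,l-1}$, $h_{j,l}=\sigma(z_{j,l})$ and $D_{j,l}=\operatorname{diag}\sigma'(z_{j,l})$. Let $\Gamma_l(i,j)$ be the cosine of the angle between $h_{i,l}$ and $h_{j,l}$. The backpropagation matrices are $B_{j,L+1}=I$ and $B_{j,l}=B_{j,l+1}W_{l+1}D_{j,l}$.

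\begin{lemma}[Forward pass]\label{lem:fwd}
For all $i,j\in[N]$ and $l\in[L]$:
\begin{enumerate}
\item[(a)] $\frac12\le\|h_{j,l}\|\le2$ and $\|r_j(W(0))\|\le C\sqrt{k/d}$;
\item[(b)] $|\frac2m\tr(D_{i,l}D_{j,l})-\chi(\Gamma_{l-1}(i,j))|\le\delta$;
\item[(c)] at most $s/4$ coordinates of $z_{j,l}$ have absolute value at most $s/(16m^{3/2})$;
\item[(d)] $1-\Gamma_l(i,j)\ge e_l:=\phi^2/(2(l+2)^2)$ if $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Induct on $l$, conditioning on the earlier layers. Facts (F1) and (F4), applied to the rows of $W_l$, give (b) and
\begin{equation}\label{eq:gram}
\Big|\frac{\langle h_{i,l},h_{j,l}\rangle}{\|h_{i,l-1}\|\|h_{j,l-1}\|}-\psi(\Gamma_{l-1}(i,j))\Big|\le\delta .
\end{equation}
Taking $i=j$ gives $(1-\delta)^l\le\|h_{j,l}\|^2\le(1+\delta)^l$. This proves (a), using (F3) for $Vh_{j,L}$. Each coordinate of $z_{j,l}$ has density at most $\sqrt m$, so it is counted in (c) with probability at most $s/(8m)$. Now (c) follows from (F1) and $\delta\le s/(8m)$.

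The bound (d) holds at $l=0$. For $x=\cos\vartheta$ with $\vartheta\in[0,\pi]$, the inequalities $\sin\vartheta\le\vartheta\le\pi\sin(\vartheta/2)$ give
\[
1-\psi(x)\ge(1-x)\chi(x)\ge(1-x)\big(1-\sqrt{(1-x)/2}\big).
\]
Also, $\psi$ is increasing because $\psi'=\chi$, and \eqref{eq:gram} gives $\Gamma_l(i,j)\le\psi(\Gamma_{l-1}(i,j))+4\delta$. As $\sqrt{e_{l-1}/2}\le1/(l+1)$, we obtain from \eqref{eq:par}
\[
1-\Gamma_l(i,j)\ge\frac{\phi^2l}{2(l+1)^3}-4\delta\ge e_l+\frac{\phi^2}{144L^3}-4\delta\ge e_l .\qedhere
\]
\end{proof}

The next two lemmas concern one sample at a time, so we omit $j$.

\begin{lemma}[Submatrices]\label{lem:sub}
For $1\le a<b\le L+1$, let $M_{b,a}=W_bD_{b-1}W_{b-1}\cdots D_{a+1}W_{a+1}$. Then $\|M_{b,a}\|\le C\sqrt L$. A submatrix of $M_{b,a}$ has norm at most $C$ if it has at most $s$ rows or at most $s$ columns. It has norm at most $\gamma$ if both conditions hold.
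\end{lemma}
\begin{proof}
We may set $D_l=0$ when $h_{l-1}=0$, since Lemma~\ref{lem:fwd} excludes that case. Fix unit vectors $u,v$ and $1\le t\le m/L$. Put $v_a=v$ and $v_l=D_lW_lv_{l-1}$. Negating a row of $W_l$ switches its activation and preserves the square of its inner product with $v_{l-1}$. So, given earlier layers with $h_{l-1},v_{l-1}\ne0$, the ratio $\|v_l\|^2/\|v_{l-1}\|^2$ has the law of $X=\frac2m\sum_{i=1}^m\xi_ig_i^2$. Here the $\xi_i$ are fair bits and the $g_i$ are standard Gaussians, all independent. With $p=t/8$ and $\lambda=2p/m\le1/4$,
\[
\E X^p\le\E e^{p(X-1)}=e^{-p}\Big(\frac{1+(1-2\lambda)^{-1/2}}2\Big)^m\le e^{-p}\Big(1+\frac\lambda2+\frac{3\lambda^2}2\Big)^m\le e^{6p^2/m}\le e^{p/L}.
\]
Thus $\E\|v_{b-1}\|^{2p}\le e^p$, and $\|v_{b-1}\|\le C$ except with probability $e^{-10t}$, by Markov's inequality. Given $v_{b-1}$, the number $u^\top W_bv_{b-1}$ is $\mathcal N(0,2\|v_{b-1}\|^2/m)$. Hence
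\[
\Prob\big(|u^\top M_{b,a}v|>C\sqrt{t/m}\big)\le3e^{-10t}.
\]
Now fix at most $e^t$ sets of rows and at most $e^t$ sets of columns, each of size at most $t$. By (F2), all the resulting submatrices have norm at most $C\sqrt{t/m}$, except with probability $3e^{-t}$.

We apply this twice. If $b=L+1$, we use all rows as the only row set, which is allowed since $d\le s$. First take $t=s\log(em/s)$ and all sets of size $s$. The bound is at most $\gamma$ by the choice of $c_2$. Next take $t=m/L$, and add the blocks of a partition of $[m]$ into at most $2L$ sets of size at most $m/L$. The bound is now $C/\sqrt L$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. A submatrix with at most $s$ rows or columns has at most $2L$ blocks, and the whole matrix has at most $4L^2$.
\end{proof}

In particular $\|B_l\|\le C$, because $B_l=M_{L+1,l}D_l$ has at most $s$ rows. Write $z_l(U)$ and $h_l(U)$ for the forward pass with weights $U$, where $U_{L+1}=W_{L+1}$.

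\begin{lemma}[Stability]\label{lem:stab}
For $U,U'\in\cB(W(0),\omega)$ we have $\|h_l(U')-h_l\|\le\gamma$, and there are matrices $A_l$ with $\|A_l-B_l\|\le CL\gamma$ such that
\[
f(U,x)-f(U',x)=\sqrt{\frac m{2d}}\sum_{l=1}^LA_l(U_l-U_l')h_{l-1}(U').
\]
If $U=U'$, the $A_l$ are the backpropagation matrices at $U$.
\end{lemma}
\begin{proof}
Let $\hat D_l$ be the diagonal matrix of difference quotients of $\sigma$ between $z_l(U)$ and $z_l(U')$, with $\sigma'$ used at equal coordinates. Its entries lie in $[0,1]$. Put $A_{b,l}=U_b\hat D_{b-1}\cdots U_{l+1}\hat D_l$ and $A_{l,l}=I$. Telescoping gives
\begin{equation}\label{eq:tele}
z_b(U)-z_b(U')=\sum_{l\le b}A_{b,l}(U_l-U_l')h_{l-1}(U').
\end{equation}
This is the required identity when $b=L+1$ and $A_l=A_{L+1,l}$. We claim that if each $E_a=\hat D_a-D_a$ with $a<b$ has at most $s$ nonzero entries, then
\begin{equation}\label{eq:claim}
\|A_{b,l}\|\le CL,\qquad\text{and, if }b=L+1,\qquad\|A_{b,l}-B_l\|\le CL\gamma .
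\end{equation}

Let $A^0_{b,l}$ be the same product with $W$ in place of $U$, and expand it in the $E_a$. For $l<b$, the leading term is $M_{b,l}D_l$. The others are
\[
M_{b,a_p}E_{a_p}M_{a_p,a_{p-1}}\cdots E_{a_1}(M_{a_1,l}D_l),\qquad l\le a_1<\dots<a_p<b,
\]
with the bracket omitted if $a_1=l$. The $E_a$ restrict each inner factor to $s$ rows and $s$ columns, and each outer factor on one side. By Lemma~\ref{lem:sub} and $L\gamma\le1$, these terms have total norm at most $C\sum_{p\ge1}\binom Lp\gamma^{p-1}\le CL$. If $b=L+1$, the first factor also has at most $s$ rows, and the total is at most $CL\gamma$. Thus \eqref{eq:claim} holds for $A^0$.

Next expand $A_{b,l}$ in the matrices $U_a-W_a$, whose norms sum to at most $\sqrt L\omega$. The factors around them have the form $A^0$ or $\hat DA^0$. Therefore $\|A_{b,l}-A^0_{b,l}\|\le CL\sum_{p\ge1}(CL^{3/2}\omega)^p\le CL\gamma$, which proves the claim.

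It remains to check that the $E_a$ are sparse. We show by induction on $b\le L$ that $z_b(U)$ has the same strict sign as $z_b$ in all but $s/2$ coordinates. If this holds below $b$, then \eqref{eq:tele} and \eqref{eq:claim} with $U'=W(0)$ give
\[
\|z_b(U)-z_b\|\le CL^{3/2}\omega\le\tfrac1{32}(s/m)^{3/2}\le\gamma .
\]
So at most $s/4$ coordinates move by more than $s/(16m^{3/2})$, and Lemma~\ref{lem:fwd}(c) completes the induction. Applying this to both $U$ and $U'$ shows that every $E_a$ has at most $s$ nonzero entries. The last display also bounds $\|h_l(U')-h_l\|$.
\end{proof}

\begin{lemma}[Smallest singular value]\label{lem:eig}
For all vectors $u_1,\dots,u_N$ in the output space,
\[
\sum_{l=1}^L\Big\|\sum_jB_{j,l}^\top u_jh_{j,l-1}^\top\Big\|_{\mathrm F}^2\ge\frac{cLN}\kappa\sum_j\|u_j\|^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Backward inner products.} We show that
\begin{equation}\label{eq:back}
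\big\|B_{i,l}B_{j,l}^\top-\chi(\Gamma_{l-1}(i,j))B_{i,l+1}B_{j,l+1}^\top\big\|\le C\sqrt L\,\delta .
\end{equation}
For $l<L$, let $P$ project onto the span of $h_{i,l}$ and $h_{j,l}$. Let $W'$ be an independent copy of $W_{l+1}$, and put $\tilde W=W_{l+1}(I-P)+W'P$. For $l=L$, put $\tilde W=W_{L+1}$. The matrices $B_{i,l+1}$ and $B_{j,l+1}$ depend on $W_{l+1}$ only through $W_{l+1}P$. So $\tilde W$ has the law of $W_{l+1}$ and is independent of $(B_{i,l+1},B_{j,l+1},D_{i,l},D_{j,l})$. Apply (F1) to the columns of $\tilde W$, with the nets of (F2) in the output space. This shows that
\[
B_{i,l+1}\tilde WD_{i,l}D_{j,l}\tilde W^\top B_{j,l+1}^\top\quad\text{is within $C\delta$ of}\quad\tfrac2m\tr(D_{i,l}D_{j,l})B_{i,l+1}B_{j,l+1}^\top .
\]
For $l<L$, write $B_{j,l+1}(W_{l+1}-\tilde W)=W_{L+1}X$, where $X=D_{j,L}W_L\cdots D_{j,l+1}(W_{l+1}-W')P$. The matrix $X$ has rank at most two and is independent of $W_{L+1}$. It has norm at most $C\sqrt L$, by Lemma~\ref{lem:sub} and (F3). Applying (F3) to $W_{L+1}$ on the range of $X$ gives $\|W_{L+1}X\|\le C\sqrt L\delta$. The same holds for $i$, and \eqref{eq:back} follows from Lemma~\ref{lem:fwd}(b).

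Iterate \eqref{eq:back}, using $0\le\chi\le1$, and put $\tilde u_j=\|h_{j,l-1}\|u_j$. The $l$th term of the lemma is then at least
\begin{equation}\label{eq:quad}
\sum_{i,j}\Theta_l(i,j)\langle\tilde u_i,\tilde u_j\rangle-CNL^{3/2}\delta\sum_j\|u_j\|^2,\qquad \Theta_l=\Gamma_{l-1}\circ\chi(\Gamma_{l-1})\circ\cdots\circ\chi(\Gamma_{L-1}),
\end{equation}
where $\chi$ acts entrywise.

\emph{Step 2: The matrices $\Theta_l$.} The Taylor coefficients of $\chi(x)=\frac12+\frac1\pi\arcsin x$ are nonnegative and sum to one, and the coefficient of each odd power $x^t$ is at least $ct^{-3/2}$. Thus $\chi(x)=\E x^\zeta$ for a random integer $\zeta\ge0$ with $\Prob(\zeta\ge t)\ge c/\sqrt t$ for $t\ge1$. With independent copies of $\zeta$,
\[
\Theta_l=\E\big[\Gamma_{l-1}\circ\Gamma_{l-1}^{\circ\zeta_{l-1}}\circ\cdots\circ\Gamma_{L-1}^{\circ\zeta_{L-1}}\big].
\]
Every factor is positive semidefinite with unit diagonal. By the Schur product theorem, the product is positive semidefinite, and it is $\succeq I/2$ as soon as one factor is.

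For $a\ge1$ the features are nonnegative, so Lemma~\ref{lem:fwd}(d) bounds the off-diagonal entries of $\Gamma_a$ in absolute value by $1-\phi^2/(18L^2)$. If $\zeta_a\ge18L^2\phi^{-2}\log(2N)$, those of $\Gamma_a^{\circ\zeta_a}$ are at most $1/(2N)$ in absolute value, and so $\Gamma_a^{\circ\zeta_a}\succeq I/2$. This event has probability at least $p=cN/(\kappa L)$, and $p\le1/L$. Hence, for $l\ge2$,
\[
\lambda_{\min}(\Theta_l)\ge\tfrac12\big(1-(1-p)^{L-l+1}\big)\ge\tfrac14(L-l+1)p .
\]
For $L\ge2$, summing gives $\sum_l\lambda_{\min}(\Theta_l)\ge cLN/\kappa$. For $L=1$, Assumption~\ref{as} lets us use $a=0$ in the same way. Finally, sum \eqref{eq:quad} over $l$. The error terms are absorbed because $L^{3/2}\delta\le c/\kappa$ by \eqref{eq:par}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Define $J_j(U,U')\Delta=\sqrt{m/(2d)}\sum_lA_l\Delta_lh_{j,l-1}(U')$, with the matrices of Lemma~\ref{lem:stab} for sample $j$. That lemma gives (i). By Cauchy--Schwarz it also gives $\|J_j(U,U')\|\le\beta$ for a suitable $C_0$, and $\|J_j(U,U')-J_j\|\le CL\gamma\beta$. Lemma~\ref{lem:eig} is (iii) for a suitable $c_0$. Choosing $c_1$ small makes $CL\gamma\le\epsilon$, which proves (ii). The bound on $\omega$ follows from Lemma~\ref{lem:fwd}(a) and \eqref{eq:par}.
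\end{proof}

\subsection{Proof of Technical Lemmas: The Algorithm}
From now on, fix an initialization that satisfies Lemma~\ref{lem:main}. Use the variable $w=\beta W$, and write $\eta$ for the rescaled step size $\eta\beta^2$. Then Lemma~\ref{lem:main} holds with $\beta=1$, and $\cB$ has center $w_0$ and radius at least $2\|r(w_0)\|/\nu$. Testing (iii) on a single sample gives $\sqrt N\le1/(2\nu)$. Both algorithms stop moving at a shared model with zero residual, so we assume that the residuals of shared models are nonzero.

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Put $e=v/\alpha+g$ and $\rho_+=\|r(w+v)\|$. Then
\[
\|e\|^2\le\theta\|g\|^2+2\nu^2\rho^2Y^2,\qquad 2\langle g,v\rangle=\alpha\|e\|^2-\alpha\|g\|^2-\|v\|^2/\alpha .
\]
Using $\nu\rho\le\|g\|$, $\alpha\le\theta$ and the AM--GM inequality, we get
\begin{align*}
\rho_+^2&\le\rho^2+2\langle g,v\rangle+2\theta\|g\|\|v\|+\|v\|^2\\
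&\le\rho^2-(1-2\theta)\big(\alpha\|g\|^2+\|v\|^2/\alpha\big)+2\alpha\nu^2\rho^2Y^2\\
&\le\rho^2-\tfrac12\alpha\nu^2\rho^2-\nu\rho\|v\|+2\alpha\nu^2\rho^2Y^2 .
\end{align*}
The lemma follows from $\rho_+\le(\rho_+^2+\rho^2)/(2\rho)$ and $1+x\le e^x$.
\end{proof}

Consider a window of $b$ rounds of either algorithm, starting from a shared model $w$. Put $\rho=\|r(w)\|$, $g=J^\top r(w)$ and $\alpha=\eta\tau b$, and let $v_p$ be the displacement of the shared model after $p$ rounds. Let $G_{i,t}$ be the gradient of client $i$ at step $t$ of the window, with each $\nabla\ell_j$ replaced by the frozen vector $J_j^\top r_j(w)$. Taking expectations over the sampling in this window, we have $\frac1K\sum_i\E G_{i,t}=g$. Define
\[
\xi=\max_{p\le b}\Big\|\frac\eta K\sum_{t<p\tau}\sum_{i=1}^K(G_{i,t}-\E G_{i,t})\Big\|,\qquad Y=\frac{2\xi}{\alpha\nu\rho}.
\]
For Local GD both numbers are zero.

\begin{lemma}[A window is one step]\label{lem:frozen}
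Suppose that $\alpha\le\theta$ and $\cB(w,\sqrt N\rho)\subseteq\cB$. Then every local iterate $u$ in the window satisfies $\|u-w\|\le\sqrt N\rho$, and $\|r_j(u)\|\le2\sqrt N\rho$ for all $j$. If also $\eta\tau\le\epsilon$, then
\[
\max_{p\le b}\|v_p\|\le\alpha(2\|g\|+\nu\rho Y),\qquad\|v_b+\alpha g\|\le\alpha(\|g\|/10+\nu\rho Y).
\]
\end{lemma}
\begin{proof}
We have $\|r_j(w)\|\le\sqrt N\rho$. So on $\cB(w,\sqrt N\rho)$ all residuals and sample gradients have norm at most $2\sqrt N\rho$. Averaging does not increase the largest distance to $w$. By induction, all iterates stay within $2\alpha\sqrt N\rho$ of $w$, which proves the first claim.

Let $\Delta=\max_p\|v_p\|$. A local iterate $u$ is within $2\eta\tau\sqrt N\rho$ of the latest shared model. Since $\eta\tau\le\epsilon$ and $\epsilon\sqrt N\rho=\theta\nu\rho\le\theta\|g\|$,
\[
\|\nabla\ell_j(u)-J_j^\top r_j(w)\|\le\|u-w\|+\epsilon\|r_j(w)\|\le\Delta+3\theta\|g\| .
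\]
This line takes the place of the semi gradient Lipschitz lemma of \cite{dkm}. Summing over steps and averaging over clients gives
\[
\|v_p+\eta\tau pg\|\le\xi+\alpha(\Delta+3\theta\|g\|)\qquad(p\le b).
\]
Hence $\Delta\le2(\alpha\|g\|+\xi)$. Substituting this back gives $\|v_b+\alpha g\|\le5\theta\alpha\|g\|+2\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}
Take $b=1$, so that $\alpha=\eta\tau$. Let $w_p$ be the shared model after $p$ rounds, and let $\rho_p=\|r(w_p)\|$.

\medskip\noindent\textbf{Step 1: The bound without a prefactor.} Here the rescaled step size satisfies $\eta\tau\le\epsilon$. We prove by induction that
\begin{equation}\label{eq:pot}
e^{\alpha\nu^2p/4}\rho_p+\frac\nu2\|w_p-w_0\|\le\rho_0 .
\end{equation}
If this holds at $p$, then $\cB(w_p,2\rho_p/\nu)\subseteq\cB$, so Lemma~\ref{lem:frozen} applies. Lemma~\ref{lem:desc} with $Y=0$ gives $\rho_{p+1}+\frac\nu2\|w_{p+1}-w_p\|\le e^{-\alpha\nu^2/4}\rho_p$, which implies \eqref{eq:pot} at $p+1$. Thus $\cL(W(T))\le e^{-\eta T\nu^2/2}\cL(W(0))$.

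\medskip\noindent\textbf{Step 2: Larger steps.} Corollary~\ref{cor} does not need this step. Assume only $\eta\tau\le\theta$. Compare a round that starts at $w$ with a round of Local GD on the affine residuals $r_j(w)+J_j(u-w)$. In the affine round, each step multiplies the residual vector of client $i$ by $I-\eta H_i$, where $H_i=\frac1n(J_jJ_{j'}^\top)_{j,j'\in S_i}$ satisfies $0\preceq H_i\preceq I$. The averaged displacement is therefore $-\alpha J^\top Qr(w)$, where
\[
Q=\operatorname{diag}_{i\in[K]}\Big(\frac1\tau\sum_{t<\tau}(I-\eta H_i)^t\Big),\qquad(1-\theta)I\preceq Q\preceq I .
\]
Suppose that $\cB(w,\sqrt N\rho)\subseteq\cB$, and let $E$ be the largest distance between corresponding local iterates of the two rounds. By Lemma~\ref{lem:main}(ii) and the first claim of Lemma~\ref{lem:frozen}, corresponding gradients differ by at most $3\epsilon\sqrt N\rho+E$. Hence $E\le\alpha(3\theta\nu\rho+E)$, and so $E\le\alpha\|J^\top Qr(w)\|/10$.

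The matrix $Q$ does not depend on $w$, and Lemma~\ref{lem:desc} applies to $Q^{1/2}r$ and $Q^{1/2}J$ with $Y=0$. Since $\sqrt N\|r\|\le2\|Q^{1/2}r\|/\nu$, the induction of Step 1 proves \eqref{eq:pot} with $\rho_p=\|Q^{1/2}r(w_p)\|$. Returning to $\cL$ costs a factor $(1-\theta)^{-1}\le2$.

In both steps, undoing the rescaling turns $\eta T\nu^2$ into $c\eta\tau mLR/(d\kappa)$.\qed

\section{Proof of Theorem~\ref{thm:sgd} (Local SGD)}\label{app:sgd}
The rescaled step size satisfies $\eta\tau\le\epsilon$ and $\eta\le c\nu^2/(nq)$. Take windows of $b=\lfloor\theta/(\eta\tau)\rfloor$ rounds, so that $\theta/2\le\alpha\le\theta$. Let $w_p$, $\rho_p$ and $Y_p$ be the values of $w$, $\rho$ and $Y$ in window $p=0,1,\dots$. These are defined whether or not $w_p\in\cB$, and we set $Y_p=0$ if $\rho_p=0$.

\medskip\noindent\textbf{Step 1: The noise.} We use Pinelis' inequality \cite[Theorem 3.5]{pinelis}. If $X_i$ are independent centered Euclidean vectors with $\|X_i\|\le a_i$, then some partial sum has norm at least $x$ with probability at most $2\exp(-x^2/(2\sum_ia_i^2))$.

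Given the past, the sum defining $\xi$ has $K\tau b$ independent terms of norm at most $2\eta\sqrt N\rho_p/K$. So $\sum_ia_i^2=4\alpha\eta n\rho_p^2$, and
\[
\Prob(Y_p^2\ge y\mid\text{past})\le2\exp\Big(-\frac{\alpha\nu^2y}{32\eta n}\Big)\le2e^{-64qy}.
\]
Thus $\E[e^{32qY_p^2}\mid\text{past}]\le3$. By Markov's inequality, except with probability $\sum_{p\ge1}(3e^{-4q})^p\le e^{-q}/2$,
\begin{equation}\label{eq:noise}
\sum_{i<p}Y_i^2\le p/8\qquad\text{for all }p\ge1 .
\end{equation}

\noindent\textbf{Step 2: Telescoping.} Assume \eqref{eq:noise}, and let $\Pi_p=\exp\big(\alpha\nu^2\sum_{i<p}(\frac14-Y_i^2)\big)\ge e^{\alpha\nu^2p/8}$. We claim that
\[
\Pi_p\rho_p+\frac\nu2\|w_p-w_0\|\le\rho_0 .
\]
As before, the claim at $p$ allows us to apply Lemmas~\ref{lem:frozen} and~\ref{lem:desc}. They give $\Pi_{p+1}\big(\rho_{p+1}+\frac\nu2\|w_{p+1}-w_p\|\big)\le\Pi_p\rho_p$. Since $\Pi_{p+1}\ge1$, the claim follows at $p+1$.

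\medskip\noindent\textbf{Step 3: Rounds inside a window.} Let $pb\le R<(p+1)b$. By Lemma~\ref{lem:frozen} and $\|g\|\le\rho_p$, the residual after $R$ rounds has norm at most $\rho_p(1+2\alpha+\alpha\nu Y_p)$. By \eqref{eq:noise}, $\nu Y_p\le\frac12(1+\nu^2Y_p^2)\le\frac12+\nu^2(p+1)/16$. So this norm is at most
\[
\rho_0\exp\big(3\theta-\alpha\nu^2(p+1)/16\big)\le\rho_0\exp\big(3\theta-\eta T\nu^2/16\big).
\]
Squaring and undoing the rescaling gives \eqref{eq:rate}.\qed

\section{Counterexamples to the Printed Statements}\label{app:ex}
These examples justify the three corrections in Section~\ref{sec:main} and are not used in the proofs. They all satisfy Assumption~\ref{as} and have $L=n=\tau=1$, so both algorithms are plain gradient descent. We let $m\to\infty$, and $\tilde O$ hides powers of $\log m$. Unless stated otherwise, estimates hold with probability tending to one.

\medskip\noindent\textbf{1. The rates depend on $K$.} Let $d=K$, and let the inputs be the standard basis vectors. The residual $r_j$ depends only on column $j$ of $W_1$, which moves by at most $\eta\|V\|\|r_j\|/K$ in one step. Since $\|V\|^2\le2m/d$, for $\eta m/d\le K/4$ we get
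\[
\cL(W(T))\ge\Big(1-\frac{2\eta m}{dK}\Big)^{2R}\cL(W(0)).
\]
For the two printed step sizes and large $K$, the factor is $e^{-O(R/K)}$ and $e^{-O(R/(K\log^2m))}$, respectively. The printed exponents are larger by a factor of order $K$.

\medskip\noindent\textbf{2. The Local GD rate depends on $\phi$.} Let $K=d=2$ and $x_\pm=(\mu,\pm\phi/2)$, with $\mu=\sqrt{1-\phi^2/4}$. The labels are $\pm y$, with $\|y\|=1$. Fix a small $\phi$ and any $R$, and let $\eta=O(1/(m\phi))$. During $R$ steps each row of $W_1$ moves by $\tilde O(1/m)$, so only $\tilde O(\sqrt m)$ units change sign.

By the law of large numbers and (F4), each step multiplies $r_+\pm r_-$ by $1-\frac{\eta m}8(1\pm\lambda)$, up to an additive $o(1)$. Here $\lambda=(1-\phi^2/2)\chi(1-\phi^2/2)=1-O(\phi)$. For every $\eta$, one of these two factors has absolute value at least $\lambda$. With probability at least $c$, both $\|r_+\pm r_-\|$ start in $[1,3]$. In that case $\cL(W(T))\ge ce^{-C\phi R}\cL(W(0))$ for large $m$.

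\medskip\noindent\textbf{3. Width of order $\phi^{-3}$ is insufficient.} Use the same data with $\phi^3=C\log^5m/m$, and suppose that Theorem 2 of \cite{dkm} holds as printed. Let $T=\lceil\phi^{-2}\log^3m\rceil$. By a union bound, the residuals are $\tilde O(1)$ up to time $T$ and $o(1)$ at time $T$. The printed step size gives $\eta T=\tilde O(m^{-2/3})$.

Let $(a_i,b_i)$ be row $i$ of $W_1$ and $v_i$ be column $i$ of $V$. Up to time $T$, each $a_i$ moves by $\tilde O(m^{-2/3})$ and each $b_i$ by $\tilde O(1/m)$. Hence $\phi|b_i|=\tilde O(m^{-5/6})$ throughout. Call a unit \emph{steady} if both its preactivations keep one common strict sign up to time $T$. The other units have $|a_i(0)|=\tilde O(m^{-2/3})$, so there are $\tilde O(m^{5/6})$ of them.

A unit that is inactive on both inputs does not move. As long as a unit has been active on both, it satisfies $a_i(t)=a_i(0)-v_i^\top A(t)$, where $A(t)=\frac{\eta\mu}2\sum_{t'<t}(r_+(t')+r_-(t'))$. So the change in $f(W,x_+)+f(W,x_-)$ at time $t$ is
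\[
-2\mu\sum_{i\text{ steady and active}}v_iv_i^\top A(t)+\tilde O(m^{5/6-2/3}).
\]
This change is $\tilde O(1)$, and the sum of the matrices $v_iv_i^\top$ is $\succeq cmI$. Therefore $\|A(t)\|=\tilde O(m^{-5/6})$. It follows that the units that are not steady have $|a_i(0)|=\tilde O(m^{-5/6})$, and there are only $\tilde O(m^{2/3})$ of them.

Each of these units contributes at most $\|v_i\|\phi|b_i|=\tilde O(m^{-5/6})$ to $f(W,x_+)-f(W,x_-)$. The contribution of each steady unit changes by $\tilde O(\phi/m)$. So this difference starts at $\tilde O(\phi)$ and changes by $\tilde O(m^{-1/6})$. But residuals of size $o(1)$ require it to end at $2y+o(1)$, a contradiction.

\end{document}
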